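\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\all}{\mathrm{all}}

\title{From Prediction Error to Explanation Error:\\ Sharp Stability of Shapley Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the SHAP explanations of two bounded models can differ when their predictions differ by $\eps$ on average. For independent features, the worst-case mean Euclidean distance between the SHAP vectors, over any number of features, is asymptotic to $\eps\sqrt{\frac12\log(1/\eps)\log\log(1/\eps)}$. For arbitrary feature distributions, it is asymptotic to $\eps\log(1/\eps)$. Under independence, we also prove a weak type inequality: the distance exceeds $t$ with probability at most $8\eps/t$, even for unbounded models. Dependence increases this probability by a factor of order $\log(1/t)$ for bounded models. For pairwise Shapley interactions among $n$ dependent features, we show that no dimension-free guarantee exists: the worst-case root mean square error is of order $\sqrt{\eps\log n}$. All lower bounds are attained by binary classifiers. As an application, we obtain the minimax rates for learning SHAP values in classes of finite VC dimension. They are strictly slower than the rate for learning the classifier.
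\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Shapley values are a standard way to divide an individual prediction among the input features \citep{shapley1953,strumbelj2010,lundberg2017}. The model to which they are applied is usually an approximation, either an estimate of an unknown target or a surrogate for a larger model. Learning theory controls the prediction error of such an approximation. To trust its explanations, one also needs to know how prediction error turns into explanation error, particularly when there are many features.

Let $X=(X_1,\ldots,X_n)$ have law $P$ on a product of measurable spaces. For an integrable function $f$ and $S\subseteq[n]$, write $f_S=\E[f\mid X_S]$, where $X_S=(X_i)_{i\in S}$. The SHAP value of feature $i$ is the function
\[
\phi_if=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(f_{S\cup\{i\}}-f_S\bigr),
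\]
and the SHAP vector is $\Phi f=(\phi_1f,\ldots,\phi_nf)$. This is the conditional form of SHAP. It agrees with the marginal form when the features are independent. For dependent features, the marginal form evaluates the model outside the support of $P$, so prediction error cannot control it \citep{slack2020,miroshnikov2021}.

Suppose that two models $f,f'$ take values in $[0,1]$ and that $\E|f-f'|\le\eps$. For binary classifiers, this says that they disagree with probability at most $\eps$. Since $\Phi$ is linear, their explanations differ by $\Phi h$, where $h=f-f'$. We call $h$ an \emph{$\eps$-perturbation} if $|h|\le1$ and $\E|h|\le\eps$.

Throughout the paper, $0<\eps\le1/8$, $\Lambda=\log(2/\eps)$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\subsection{Mean error of the SHAP vector}
\citet{miroshnikov2021} developed a stability theory for game-theoretic explanations in $L_2(P)$. For SHAP values, the basic estimate is
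\begin{equation}\label{eq:L2}
\E\|\Phi h\|^2\le\E h^2 .
\end{equation}
It bounds the mean error $\E\|\Phi h\|$ of an $\eps$-perturbation by $\sqrt\eps$, and so turns a fast learning rate into a slow one. More recently, \citet{whitehouse2026} studied inference and learning for SHAP values. The preprint \citeauthor{global2027} gave sharp guarantees in terms of prediction error for global feature importance, where each feature receives one score for the whole population. Our concern is the explanation attached to each input.

Classical martingale theory already improves on~\eqref{eq:L2}. The SHAP vector is an average of martingale difference sequences, so Burkholder's inequality gives $\E\|\Phi h\|\lesssim\eps\Lambda$; see~\eqref{eq:burkholder}. This argument treats each ordering of the features separately. It does not tell us what is gained by averaging over the orderings.

\begin{question}\label{q:mean}
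What is the largest value of $\E\|\Phi h\|$ over $\eps$-perturbations? Is it smaller when the features are independent?
\end{question}

\subsection{Error at a typical input}
The mean error may be driven by a few inputs whose explanations change a great deal. It is therefore natural to ask for the distribution of the error as well. The prediction error satisfies $\Pp\{|h|>t\}\le\eps/t$. For explanations, \eqref{eq:L2} gives $\eps/t^2$, and Burkholder's inequality gives a bound of order $\eps\log(1/t)/t$. A single ordering satisfies a weak type inequality without the logarithm, but such inequalities are not preserved by averaging.

\begin{question}\label{q:tail}
Does $\Pp\{\|\Phi h\|>t\}\lesssim\E|h|/t$ hold with a constant independent of $n$?
\end{question}

\subsection{Interaction values}
For $i\ne j$, the Shapley interaction index of \citet{grabisch1999} is
\[
I_{ij}f=\sum_{T\subseteq[n]\setminus\{i,j\}}\frac{|T|!\,(n-|T|-2)!}{(n-1)!}\,\bigl(f_{T\cup\{i,j\}}-f_{T\cup\{i\}}-f_{T\cup\{j\}}+f_T\bigr).
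\]
The SHAP interaction value of \citet{lundberg2018} is $I_{ij}f/2$. Write $If=(I_{ij}f)_{i<j}$. For independent features, orthogonality gives the analogue of~\eqref{eq:L2} for $I$. The analogue fails for the index of any order $k\ge3$, whose norm on the parity of $n$ uniform signs is $\binom nk^{1/2}/(n-k+1)$. The remaining case is that of pairs of dependent features.

\begin{question}\label{q:interaction}
Does $\E\|Ih\|^2\lesssim\E h^2$ hold for every feature distribution?
\end{question}

These three formulations are ours, and we know of no earlier answer to them.

\section{Our contribution}\label{sec:results}

\subsection{Main theorems}
Let $\omega_\all(\eps)$ be the supremum of $\E\|\Phi h\|$ over all $n$, all $P$ and all $\eps$-perturbations $h$. Let $\tau_\all(\eps,t)$ be the corresponding supremum of $\Pp\{\|\Phi h\|>t\}$. Define $\omega_\ind$ and $\tau_\ind$ in the same way, with $P$ restricted to product distributions. In every lower bound below, $h$ is the indicator of a subset of a finite space.

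\begin{theorem}\label{thm:mean}
As $\eps\to0$,
\[
\omega_\ind(\eps)=(1+o(1))\,\eps\sqrt{\tfrac12\Lambda\log\Lambda},
\qquad
\omega_\all(\eps)=(1+o(1))\,\eps\Lambda .
\]
Moreover, $\omega_\ind(\eps)\le\eps\sqrt{\tfrac12\Lambda\log\Lambda}+9\eps\sqrt\Lambda$ for every $\eps\le1/8$.
\end{theorem}

This answers Question~\ref{q:mean}, including the leading constants. For dependent features, the worst case is a one-hot encoded categorical variable. For independent features, it is a product of error-correcting codes of many different lengths, and the iterated logarithm reflects the range of these lengths.

\begin{theorem}\label{thm:tail}
If the features are independent, then for every integrable $h$ and every $t>0$,
\begin{equation}\label{eq:weak}
\Pp\{\|\Phi h\|>t\}\le\frac{8\,\E|h|}{t}.
\end{equation}
For all $\eps,t\in(0,1/8]$,
\[
\tau_\ind(\eps,t)\asymp\min\Bigl\{1,\frac\eps t\Bigr\},
\qquad
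\tau_\all(\eps,t)\asymp\min\Bigl\{1,\frac{\eps\log(1/t)}t\Bigr\}.
\]
\end{theorem}

Thus the answer to Question~\ref{q:tail} is positive under independence and negative in general. By Theorem~\ref{thm:mean}, inequality~\eqref{eq:weak} cannot be obtained by applying Markov's inequality to the mean error.

For interactions, we also consider the population summaries
\[
\Gamma_1(h)=\Bigl(\sum_i(\E|\phi_ih|)^2\Bigr)^{1/2},\qquad
\Gamma_2(h)=\Bigl(\sum_{i<j}(\E|I_{ij}h|)^2\Bigr)^{1/2}.
\]
They bound the Euclidean distance between the mean absolute attributions of $f$ and those of $f'$, with equality when $f'=0$.

\begin{theorem}\label{thm:interaction}
\begin{enumerate}
\item[(a)] For every $P$ and every $h\in L_2(P)$,
\[
(\E\|Ih\|^2)^{1/2}\le\bigl(\sqrt2+\sqrt{\log(2n)}\bigr)(\E h^2)^{1/2}.
\]
\item[(b)] For every $n\ge4$ and every $\eps$, there are a distribution $P$ and an $\eps$-perturbation $h$ with $\E\|Ih\|^2\gtrsim\eps\log n$ and $\Gamma_2(h)\gtrsim\eps\sqrt{\log n}$.
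\item[(c)] For independent features, $\E\|Ih\|^2\le\E h^2$. For every $\eps$, some $\eps$-perturbation of uniform bits satisfies $\max_{i<j}|I_{ij}h|\ge\sqrt\eps/8$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) answer Question~\ref{q:interaction} negatively and identify the exact order of the loss. Part (c) shows that~\eqref{eq:weak} does not extend to interactions, even under independence.

\subsection{Statistical consequences}
\paragraph{Learning explanations.} A classifier from a class of VC dimension $d$ can be learned from $N$ noiseless examples with expected error $O(d/N)$. Corollary~\ref{cor:learning} shows that the worst-case minimax rates for learning its SHAP vectors are
\[
\frac dN\sqrt{\log\frac Nd\,\log\log\frac Nd}\qquad\text{and}\qquad\frac dN\log\frac Nd
\]
for independent and arbitrary features, respectively. Explaining an optimal predictor attains both rates.

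\paragraph{Mean absolute attributions.} Corollary~\ref{cor:global} shows that the worst-case order of $\Gamma_1$ is $\eps\sqrt\Lambda$, with or without independence. For $\Gamma_2$, it is $\eps\Lambda$ under independence, and there is no dimension-free bound otherwise.

\subsection{Proof outline and organization}
\paragraph{Step 1: Interpret SHAP values as posterior probabilities.} Let $h$ be a probability density. Draw a point from it and resample each feature with probability $s$. The SHAP value of feature $i$ is a weighted integral, over $s$, of the gap between $s$ and the posterior probability that $i$ was resampled.

\paragraph{Step 2: Compare the gap with the loss of entropy.} Under independence, making one resampled feature identifiable at noise level $s$ uses about $\log(1/s)$ units of entropy. The total available is at most $\Lambda$. Cauchy--Schwarz then produces the integral $\int\mathrm ds/(s\log(1/s))$, and the levels below $e^{-\sqrt\Lambda}$ contribute only a lower-order term.

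\paragraph{Step 3: Attain equality at every scale.} A code of length about $1/s$ that corrects one error identifies one resampled feature at this cost. We choose the numbers of codes of each length so that Cauchy--Schwarz is asymptotically tight.

\paragraph{Step 4: Treat tails and interactions.} For~\eqref{eq:weak}, we split $h$ into a part with small $L_2$ norm and the Laplacian of a function with small support, using a lemma of \citet{nguyencung2026}. For Theorem~\ref{thm:interaction}(b), we let each pair of features hold one noisy measurement of a parameter, arranged so that the same noise affects coalitions of every size.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} collects notation and quoted results. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:applications} contains the applications.

\section{Preliminaries}\label{sec:prelim}

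\subsection{Random coalitions}
For $0<s<1$, let $R\subseteq[n]$ contain each index independently with probability $s$, and put $S=[n]\setminus R$. We write $\E_s$ for the average over $R$ alone. Define the functions
\[
g_s=\E_sh_S,\qquad a_i=\E_sh_{S\setminus\{i\}},\qquad b_i=\E_sh_{S\cup\{i\}},\qquad\Delta_i(s)=b_i-a_i,
\]
and let $\Delta(s)=(\Delta_i(s))_{i\le n}$. Conditioning on whether $i\in R$ gives
\begin{equation}\label{eq:basic}
g_s=sa_i+(1-s)b_i,\qquad
\Delta_i(s)=-\frac{\E_s[(\one_{\{i\in R\}}-s)h_S]}{s(1-s)},\qquad
\frac{\partial g_s}{\partial s}=-\sum_i\Delta_i(s).
\end{equation}
The Shapley weights are beta integrals \citep{owen1972}. Hence
\begin{equation}\label{eq:owen}
\Phi h=\int_0^1\Delta(s)\dd s,\qquad I_{ij}h=\int_0^1\Delta_{ij}(s)\dd s,
\end{equation}
where $\Delta_{ij}(s)=\E_s[h_{T\cup\{i,j\}}-h_{T\cup\{i\}}-h_{T\cup\{j\}}+h_T]$ and $T=S\setminus\{i,j\}$. The efficiency property of the Shapley value states that, for every real set function $v$,
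\begin{equation}\label{eq:efficiency}
\sum_i\int_0^1\E_s[v(S\cup\{i\})-v(S\setminus\{i\})]\dd s=v([n])-v(\varnothing).
\end{equation}

If the features are revealed in a fixed order, the conditional expectations of $h$ form a martingale. The vector $\Phi h$ is the average of its increments, indexed by feature, over all orders. For $1<p\le2$, the square function of a martingale has $L_p$ norm at most $1/(p-1)$ times that of its final value \citep{burkholder1988}. By Minkowski's inequality,
\begin{equation}\label{eq:burkholder}
(\E\|\Phi h\|^p)^{1/p}\le\frac{(\E|h|^p)^{1/p}}{p-1},\qquad1<p\le2 .
\end{equation}
The case $p=2$ is~\eqref{eq:L2}.

\subsection{Independent features}
Suppose that $P$ is a product distribution. Let $\mathsf A_i$ average over feature $i$, and put $\mathsf D_i=\mathrm{Id}-\mathsf A_i$ and $\mathcal L=\sum_i\mathsf D_i$. The operators $\mathsf P_J=\prod_{i\in J}\mathsf D_i\prod_{i\notin J}\mathsf A_i$ are mutually orthogonal projections, and $h_S=\sum_{J\subseteq S}\mathsf P_Jh$ \citep[Section~8.3]{odonnell2014}. Substitution in~\eqref{eq:owen} gives the familiar functional ANOVA formulas (see, for example, \citealp{herren2022})
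\begin{equation}\label{eq:anova}
\phi_ih=\sum_{J\ni i}\frac{\mathsf P_Jh}{|J|},\qquad I_{ij}h=\sum_{J\ni i,j}\frac{\mathsf P_Jh}{|J|-1}.
\end{equation}
On the uniform cube, these are close relatives of the discrete Riesz transforms studied by \citet{lustpiquard1998} and \citet{benefraim2008}. Since $\mathcal L\mathsf P_J=|J|\mathsf P_J$,
\begin{equation}\label{eq:laplace}
\phi_i(\mathcal Lu)=\mathsf D_iu .
\end{equation}

We quote two results of \citet{nguyencung2026}. They are proved there by the obstacle, or partial balayage, method, whose earlier uses are cited in that paper.

\begin{lemma}[{\citealp[Lemmas~4 and~7]{nguyencung2026}}]\label{lem:quoted}
Let $P$ be a product distribution, $n\ge2$, and $h\in L_2(P)$.
\begin{enumerate}
\item[(a)] For every $r>\E|h|$, there are $u,\psi\in L_2(P)$ with $h=\psi+\mathcal Lu$, $\Pp\{u\ne0\}\le\E|h|/r$, and $\E\psi^2\le r\,\E|h|$.
\item[(b)] Let $k=\sum_{|J|\ge2}\mathsf P_Jh/(|J|-1)$, and set
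\[
K_{ij}=\tfrac12\bigl(k(X)-k(X^{(i)})-k(X^{(j)})+k(X^{(ij)})\bigr),
\]
where the superscripts mark the coordinates taken from an independent copy of $X$. For all $\gamma_{ij}\ge0$ and $p\ge3$,
\[
\sum_{i\ne j}\gamma_{ij}\E|K_{ij}|\le15p\Bigl(\sum_{i\ne j}\gamma_{ij}^2\Bigr)^{1/2}\bigl(\E|h|^{p/(p-1)}\bigr)^{(p-1)/p}.
\]
\end{enumerate}
\end{lemma}
The constant $15p$ in (b) is computed in the proof of their Theorem~1. We use (a) only for~\eqref{eq:weak} and (b) only for Corollary~\ref{cor:global}.

\subsection{Reduction to densities}
By a \emph{density} we mean a bounded function $h\ge0$ with $\E h=1$. Its entropy is $\Ent h=\E[h\log h]$. For independent features, entropy is subadditive \citep[Theorem~4.10]{blm2013}:
\begin{equation}\label{eq:tensor}
\Ent h\le\sum_i\E\bigl[h\log(h/\mathsf A_ih)\bigr].
\end{equation}
Replacing $h$ by $(1-\delta)h+\delta$ multiplies $\Delta(s)$ by $1-\delta$ and does not increase the entropy. In upper bounds for densities, we may therefore assume that $\inf h>0$.

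\begin{lemma}\label{lem:reduction}
Let $\alpha,\beta\ge0$, and let $\mathcal N$ be a seminorm such that $\mathcal N(h)\le\alpha\sqrt{\Ent h}+\beta\Ent h$ for every density. If $|h|\le1$ and $\mu=\E|h|$, then
\[
\mathcal N(h)\le\alpha\mu\sqrt{\log(2/\mu)}+\beta\mu\log(2/\mu).
\]
The right-hand side is concave in $\mu\in[0,1]$ and nondecreasing on $[0,1/2]$.
\end{lemma}
\begin{proof}
Let $h^\pm$ be the positive and negative parts, with means $\mu_\pm$; omit a part whose mean is zero. The density $h^\pm/\mu_\pm$ has entropy at most $\ell_\pm=\log(1/\mu_\pm)$. Concavity gives $\sum_\pm\mu_\pm\ell_\pm\le\mu\log(2/\mu)$, and Cauchy--Schwarz gives $\sum_\pm\mu_\pm\sqrt{\ell_\pm}\le\mu\sqrt{\log(2/\mu)}$. The bound follows from the triangle inequality. The function $\mu\log(2/\mu)$ has both stated properties, and so does its geometric mean with $\mu$.
\end{proof}

\section{Proofs of the upper bounds}\label{sec:upper}

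\subsection{Mean error for independent features}
We differentiate entropy along the noise operator, as is standard for functional inequalities. On the cube, a representation of the gradient like the second identity in~\eqref{eq:basic} is used by \citet{ivanisvili2020}. The gain here comes from the factor $\log(1/s)$ in~\eqref{eq:G1} below.

\begin{proposition}\label{prop:independent}
Suppose that the features are independent. Let $h$ be a density with entropy $H$, and let $G(s)=\E\|\Delta(s)\|$. Then
\begin{equation}\label{eq:damped}
\int_0^1sG(s)\dd s\le2\sqrt H,
\end{equation}
and, for every $\lambda\ge1$,
\begin{equation}\label{eq:entropy-ind}
\E\|\Phi h\|\le\bigl(7+\sqrt{\log\lambda}\bigr)\sqrt H+\frac{2H}\lambda .
\end{equation}
\end{proposition}
\begin{proof}
Assume that $\inf h>0$. Put $\mathcal H(s)=\Ent g_s$ and $D(s)=-\mathcal H'(s)$. Since $g_0=h$ and $g_1=1$, we have $\int_0^1D(s)\dd s=H$.

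\paragraph{The entropy derivative.} Independence gives $a_i=\mathsf A_ib_i=\mathsf A_ig_s$. Thus $a_i$ does not depend on feature $i$ and $\mathsf A_i\Delta_i=0$, so $\E[\Delta_i\log a_i]=0$. By~\eqref{eq:basic},
\begin{equation}\label{eq:dissipation}
D(s)=\sum_i\E[\Delta_i\log g_s]=\sum_i\E\bigl[\Delta_i\log(g_s/a_i)\bigr].
\end{equation}
Let $q_i=sa_i/g_s\in(0,1)$; this is the posterior probability in Step~1. Then $\Delta_i=-g_s(q_i-s)/(s(1-s))$. With
\[
U=\Bigl(\sum_i(q_i-s)^2\Bigr)^{1/2},\qquad V=\sum_i(q_i-s)\log(q_i/s),
\]
we obtain
\begin{equation}\label{eq:GD}
G(s)=\frac{\E[g_sU]}{s(1-s)},\qquad D(s)=\frac{\E[g_sV]}{s(1-s)} .
\end{equation}
Every term of $V$ is nonnegative, so $D\ge0$.

\paragraph{Two bounds at a fixed noise level.} The ratio $\log(q/s)/(q-s)$ is the slope of a chord of the logarithm. It decreases in $q$, so it is at least $\log(1/s)/(1-s)$ for $q\le1$. Hence $U^2\le(1-s)V/\log(1/s)$. Since $g_s$ is a density, Jensen's inequality and~\eqref{eq:GD} give
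\begin{equation}\label{eq:G1}
G(s)\le\sqrt{\frac{D(s)}{s\log(1/s)}} .
\end{equation}
If $q\le\sqrt s$, the same slope is at least $1/\max\{q,s\}\ge s^{-1/2}$. If $q>\sqrt s$, then $\log(q/s)\ge\frac12\log(1/s)$. Split the coordinates into these two groups, and bound the Euclidean norm on the second group by the sum. This gives $U\le s^{1/4}\sqrt V+2V/\log(1/s)$, and therefore
\begin{equation}\label{eq:G2}
G(s)\le\sqrt{\frac{D(s)}{\sqrt s\,(1-s)}}+\frac{2D(s)}{\log(1/s)} .
\end{equation}

\paragraph{Large noise levels.} We have $(1-s)\Delta_i=g_s-a_i$, and $\E[a_i\log(g_s/a_i)]\le0$ because both functions are densities. Thus~\eqref{eq:dissipation} and~\eqref{eq:tensor} imply $(1-s)D(s)\ge\mathcal H(s)$. It follows that $\mathcal H(s)/(1-s)$ is nonincreasing, so $\mathcal H(s)\le(1-s)H$. Integration by parts yields
\[
\int_0^1\frac{D(s)}{\sqrt{1-s}}\dd s=H+\frac12\int_0^1\frac{\mathcal H(s)}{(1-s)^{3/2}}\dd s\le2H .
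\]
By~\eqref{eq:G1} and $\log(1/s)\ge1-s$, we have $sG(s)\le\sqrt{D(s)/(1-s)}$. Cauchy--Schwarz and $\int_0^1(1-s)^{-1/2}\dd s=2$ now prove~\eqref{eq:damped}.

\paragraph{Integration over all levels.} Apply~\eqref{eq:G2} on the first interval below, \eqref{eq:G1} on the second, and~\eqref{eq:damped} on the third. By Cauchy--Schwarz,
\begin{align*}
\int_0^{e^{-\lambda}}G(s)\dd s&\le\Bigl(H\int_0^{1/e}\frac{\mathrm ds}{\sqrt s\,(1-s)}\Bigr)^{1/2}+\frac{2H}\lambda\le\sqrt{2H}+\frac{2H}\lambda,\\
\int_{e^{-\lambda}}^{1/e}G(s)\dd s&\le\Bigl(H\int_{e^{-\lambda}}^{1/e}\frac{\mathrm ds}{s\log(1/s)}\Bigr)^{1/2}=\sqrt{H\log\lambda},\\
\int_{1/e}^1G(s)\dd s&\le2e\sqrt H .
\end{align*}
Since $\E\|\Phi h\|\le\int_0^1G(s)\dd s$ and $\sqrt2+2e<7$, this proves~\eqref{eq:entropy-ind}.
\end{proof}

Take $\lambda=\sqrt\Lambda$ and apply Lemma~\ref{lem:reduction}. We obtain $\omega_\ind(\eps)\le\eps\sqrt{\frac12\Lambda\log\Lambda}+9\eps\sqrt\Lambda$, as stated in Theorem~\ref{thm:mean}.

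\subsection{Mean error for arbitrary features}
Let $\chi(r)=r\log r-r+1$.

\begin{proposition}\label{prop:arbitrary}
Let $P$ be arbitrary and let $h$ be a density with entropy $H$. For every $0<\eta\le e^{-2}$,
\[
\E\|\Phi h\|\le\frac H{\chi(\eta)}+\sqrt{\frac{2H}\eta},\qquad\text{and}\qquad\Gamma_1(h)\le\sqrt{2H}.
\]
\end{proposition}
\begin{proof}
Assume that $\inf h>0$, and put $k_i=a_i\chi(b_i/a_i)\ge0$. The function $(a,b)\mapsto a\chi(b/a)$ is jointly convex. For $T\subseteq T'$, the tower property gives $\E[h_T\chi(h_{T'}/h_T)]=\Ent h_{T'}-\Ent h_T$. Jensen's inequality and~\eqref{eq:efficiency} with $v(S)=\Ent h_S$ therefore imply
\begin{equation}\label{eq:budget}
\int_0^1\sum_i\E k_i\dd s\le H .
\end{equation}
We bound $\Delta_i=b_i-a_i$ according to the ratio $r=b_i/a_i$.
\begin{itemize}
\item If $r\le\eta$, then $|\Delta_i|\le a_i\le k_i/\chi(\eta)$.
\item If $r\ge1/\eta$, then $\chi(r)\ge r$, so $|\Delta_i|\le k_i\le k_i/\chi(\eta)$.
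\item Otherwise, $\max\{a_i,b_i\}\le\min\{a_i,b_i\}/\eta\le g_s/\eta$. Taylor's formula gives $\chi(r)\ge(r-1)^2/(2\max\{1,r\})$, so $\Delta_i^2\le2g_sk_i/\eta$.
\end{itemize}
Consequently,
\[
\|\Delta(s)\|\le\frac1{\chi(\eta)}\sum_ik_i+\Bigl(\frac{2g_s}\eta\sum_ik_i\Bigr)^{1/2}.
\]
Integrate over $X$ and $s$, and use Cauchy--Schwarz, $\E g_s=1$ and~\eqref{eq:budget}. This proves the first bound.

For the second, we follow the entropic proof of the level-one inequality \citep{impagliazzo2014}. The relative entropy of the density $b_i$ with respect to $a_i$ is $\E k_i$, so Pinsker's inequality gives $(\E|\Delta_i|)^2\le2\E k_i$. Hence $(\E|\phi_ih|)^2\le2\int_0^1\E k_i\dd s$, and~\eqref{eq:budget} completes the proof.
\end{proof}

For small $\eps$, take $\eta=\Lambda^{-1/2}$. Since $\chi(\eta)\to1$, Lemma~\ref{lem:reduction} gives $\omega_\all(\eps)\le(1+o(1))\eps\Lambda$.

\subsection{Tail bounds}
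\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tail}]
Suppose first that the features are independent. Adding a constant feature, we may assume that $n\ge2$. Since $\Phi$ is continuous on $L_1(P)$ for fixed $n$, it suffices to treat $h\in L_2(P)$. Put $\mu=\E|h|$ and $r=t/2$. The claim is trivial if $r\le\mu$. Otherwise, take $u,\psi$ from Lemma~\ref{lem:quoted}(a), and let $B=\{u\ne0\}$. By~\eqref{eq:laplace},
\[
\Phi h=\Phi\psi+\mathsf Du,\qquad\mathsf Du=(\mathsf D_iu)_{i\le n}.
\]
The vector $\mathsf Du$ can be nonzero outside $B$. We control it there by a discrete form of Kato's inequality. On $B$, we have $|u|-\mathsf A_i|u|\le\operatorname{sgn}(u)(u-\mathsf A_iu)$ for each $i$, so $\mathcal L|u|\le|\mathcal Lu|$. Outside $B$,
\[
\|\mathsf Du\|\le\sum_i|\mathsf A_iu|\le\sum_i\mathsf A_i|u|=-\mathcal L|u| .
\]
Because $\E\mathcal L|u|=0$, these two facts give
\[
\E[\one_{B^c}\|\mathsf Du\|]\le\E[\one_B\,\mathcal L|u|]\le\E[\one_B|h-\psi|]\le\mu+\sqrt{\Pp(B)\,\E\psi^2}\le2\mu .
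\]
Using~\eqref{eq:L2} for $\psi$, we conclude that
\[
\Pp\{\|\Phi h\|>t\}\le\Pp(B)+\Pp\{\|\Phi\psi\|>r\}+\Pp\{\one_{B^c}\|\mathsf Du\|>r\}\le\frac\mu r+\frac\mu r+\frac{2\mu}r=\frac{8\mu}t .
\]

Now let $P$ be arbitrary and let $h$ be an $\eps$-perturbation. Put $\ell=\log(1/t)>1$. Applying~\eqref{eq:burkholder} with $p=1+1/\ell$ gives
\[
\Pp\{\|\Phi h\|>t\}\le\eps(\ell/t)^{1+1/\ell}=e\,\ell^{1/\ell}\,\frac{\eps\ell}t\le\frac{4\eps\ell}t .\qedhere
\]
\end{proof}

\subsection{Interaction values}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:interaction}]
Normalize $\E h^2=1$. Let $d_i=h_{S\cup\{i\}}-h_{S\setminus\{i\}}$ and $Q(s)=\sum_i\E_s\E d_i^2$. Since $\E d_i^2=\E h_{S\cup\{i\}}^2-\E h_{S\setminus\{i\}}^2$, identity~\eqref{eq:efficiency} gives $\int_0^1Q(s)\dd s\le1$.

The variables $(s-\one_{\{j\in R\}})/\sqrt{s(1-s)}$ are orthonormal under $\E_s$. For $j\ne i$, the corresponding coefficient of $d_i$ is $\sqrt{s(1-s)}\,\Delta_{ij}(s)$. Apply Bessel's inequality for each $i$ and each input, then sum over $i$ and average over $X$. This gives
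\[
\sum_{i<j}\E\Delta_{ij}(s)^2\le\frac{Q(s)}{2s(1-s)} .
\]
Also, $\Delta_{ij}(s)$ is an average of differences of two functions of $L_2$ norm at most one. The left-hand side is therefore at most $4\binom n2\le2n^2$. We use this second bound within distance $1/(2n)$ of either endpoint. By Minkowski's inequality and Cauchy--Schwarz,
\[
(\E\|Ih\|^2)^{1/2}\le\sqrt2+\Bigl(\int_{1/(2n)}^{1-1/(2n)}\frac{\mathrm ds}{2s(1-s)}\Bigr)^{1/2}=\sqrt2+\sqrt{\log(2n-1)} .
\]
This proves (a). For independent features, \eqref{eq:anova} gives
\[
\E\|Ih\|^2=\sum_{|J|\ge2}\frac{|J|}{2(|J|-1)}\,\E(\mathsf P_Jh)^2\le1 .\qedhere
\]
\end{proof}

\section{Sharpness of the stability bounds}\label{sec:lower}

\subsection{Sharpness from codes of many lengths}
\begin{proposition}\label{prop:codes}
For every sufficiently small $\eps$, there are a finite product space and a set $A$ of probability $\eps$ such that
\[
\E\|\Phi\one_A\|\ge(1-o(1))\,\eps\sqrt{\tfrac12\Lambda\log\Lambda}\qquad\text{as }\eps\to0 .
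\]
\end{proposition}
\begin{proof}
Put $H=\log(1/\eps)$, and define $M>1$ by $\frac12M\log M=H$. Then $\sqrt{\frac12\Lambda\log\Lambda}\sim\frac12\sqrt M\log M$. Fix a prime $p\in[M^2,2M^2]$.

\paragraph{Construction.} For each integer $l$ with $\sqrt M<l\le M/\log M$, let $u_l=M/l$ and create a block of $n_l=\lceil e^{u_l}\rceil$ features. All features are independent and uniform on the field $\mathbb F_p$. Give the features of block $l$ distinct labels $z_i\in\mathbb F_p^{r_l}$, where $r_l=\lceil\log_pn_l\rceil$. Also give each feature a coefficient $c_i\in\mathbb F_p$, to be chosen below. The \emph{syndrome} of a block at an input $x$ is
\[
\sum_{i\text{ in the block}}x_i\,(1,z_i,c_i)\in\mathbb F_p^{r_l+2}.
\]
Let $C$ be the linear subspace on which all syndromes vanish. For large $M$,
\[
\log\frac1{\Pp(C)}\le\sum_l(u_l+1+3\log p)\le\frac12M\log M-M\log\log M+O(M)\le H .
\]
Add an independent Bernoulli feature $X_0$ with mean $\eps/\Pp(C)$, and let $A=C\cap\{X_0=1\}$. Then $\Pp(A)=\eps$, and $h=\one_A/\eps$ is a density with entropy $H$.

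\paragraph{A test vector.} Call a feature $i$ \emph{flagged} at $x$ if the syndrome of its block is a nonzero multiple of $(1,z_i,c_i)$. Each block has at most one flagged feature. Let $F(x)$ be the set of flagged features, so that $|F(x)|\le M$. Put $w=\one_F/\sqrt{|F|}$, with the convention $0/0=0$. Then $\|w\|\le1$.

Draw $X^0$ from the density $h$, draw $R$ independently at noise level $s$, and obtain $X^s$ by resampling the features in $R$ from their marginals. Given $R$, the point $X^s$ has density $h_S$. With $F=F(X^s)$, the second identity in~\eqref{eq:basic} gives
\[
-(1-s)\,\E\langle\Delta(s),w\rangle=\frac1s\,\E\frac{|F\cap R|}{\sqrt{|F|}}-\E\sqrt{|F|}.
\]
Write $\Phi h=\int_0^1(1-s)\Delta(s)\dd s+\int_0^1s\Delta(s)\dd s$ and use~\eqref{eq:damped} on the second term. We obtain
\begin{equation}\label{eq:test}
\E\|\Phi h\|\ge\int_0^1\E\frac{|F\cap R|}{\sqrt{|F|}}\,\frac{\mathrm ds}s-\sqrt M-2\sqrt H .
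\end{equation}

\paragraph{Identification of resampled features.} On the blocks, let $y=X^s-X^0$. This vector has the same syndromes as $X^s$. Given $R$, its coordinates are independent and uniform on $R$, and they vanish elsewhere. In particular, the law of $(R,y)$ does not depend on $c=(c_i)$.

A block on which $y$ vanishes has no flag. A block on which $y$ has exactly one nonzero coordinate flags that coordinate, which belongs to $R$. Let $Z_s$ be the number of blocks of this second kind.

Now choose $c$ uniformly at random, and fix a block on which $y$ has at least two nonzero coordinates. The first two components of the syndrome determine the multiplier $\alpha=\sum_jy_j$ and at most one candidate $i$, neither of which depends on $c$. The candidate is flagged only if $\sum_jc_jy_j=\alpha c_i$. This is a nontrivial linear equation in $c$, so it holds with probability $1/p$. Thus, given $(R,y)$, with probability at least $1-M/p$ we have $F\subseteq R$ and $|F|=Z_s$. Averaging~\eqref{eq:test} over $c$ shows that some choice of $c$ satisfies
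\begin{equation}\label{eq:count}
\E\|\Phi h\|\ge\Bigl(1-\frac1M\Bigr)\int_0^1\E\sqrt{Z_s}\,\frac{\mathrm ds}s-\sqrt M-2\sqrt H .
\end{equation}

\paragraph{The number of blocks with one error.} The coordinates of $y$ are nonzero independently, with probability $s(1-1/p)$. Write this probability as $e^{-u}$, so that $\mathrm ds/s=-\mathrm du$. We keep only the range
\[
2\log M\le u\le\sqrt M/\log M,
\]
and all estimates below are uniform over this range.

Fix $K>0$. For large $M$, the interval $[u-K-1,u+K+1]$ lies between the smallest and the largest $u_l$. If $|u_l-u|\le K$, then block $l$ has exactly one error with probability
\[
n_le^{-u}(1-e^{-u})^{n_l-1}=(1+o(1))\,\gamma(u_l-u),\qquad\gamma(z)=e^{z-e^z}.
\]
The spacing between these points is $u_l-u_{l+1}=u_lu_{l+1}/M=(1+o(1))u^2/M$, which tends to zero. Comparison with a Riemann sum gives
\[
\frac{u^2}M\,\E Z_s\ge\int_{-K}^K\gamma(z)\dd z-o(1).
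\]
Since $K$ is arbitrary and $\int_{\mathbb R}\gamma=1$, we have $\E Z_s\ge(1-o(1))M/u^2$, which tends to infinity. The variable $Z_s$ is a sum of independent Bernoulli variables, so $\E Z_s^2\le(\E Z_s)^2+\E Z_s$. By H\"older's inequality,
\[
\E\sqrt{Z_s}\ge\frac{(\E Z_s)^{3/2}}{(\E Z_s^2)^{1/2}}\ge(1-o(1))\frac{\sqrt M}u .
\]
The integral in~\eqref{eq:count} is therefore at least
\[
(1-o(1))\sqrt M\int_{2\log M}^{\sqrt M/\log M}\frac{\mathrm du}u=\Bigl(\frac12-o(1)\Bigr)\sqrt M\log M .
\]
The subtracted terms in~\eqref{eq:count} are $O(\sqrt{M\log M})$. Multiplying by $\eps$ completes the proof.
\end{proof}

\subsection{Sharpness from a categorical feature}\label{sec:onehot}
Let $2\le n\le1/\eps-1$. Let $X$ take each of the values $0,\mathbf e_1,\ldots,\mathbf e_n\in\{0,1\}^n$ with probability $\eps$, where the $\mathbf e_i$ are the standard basis vectors. With the remaining probability, every feature equals a third symbol. Put $h=\one_{\{X=0\}}$.

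At the input $\mathbf e_i$, we have $h_S=0$ if $i\in S$, and $h_S=1/(n+1-|S|)$ if $S$ is nonempty and $i\notin S$. Also $h_\varnothing=\eps$. Under the Shapley weights, $|S|$ is uniform on $\{0,\ldots,n-1\}$. Hence
\begin{equation}\label{eq:onehot}
-\phi_ih(\mathbf e_i)\ge\rho_n:=\frac1n\sum_{m=2}^n\frac1m .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:mean} and~\ref{thm:tail}]
Proposition~\ref{prop:codes} gives the lower bound on $\omega_\ind$. Taking $n=\lfloor1/\eps\rfloor-1$ in~\eqref{eq:onehot} gives $\omega_\all(\eps)\ge n\eps\rho_n=(1-o(1))\eps\Lambda$.

For $t\le1/8$, let $n_t$ be the largest integer such that $\rho_n>t$ for all $2\le n\le n_t$. Since $\rho_2=1/4$ and $\rho_n\asymp(\log n)/n$, we have $n_t\ge2$ and $n_t\gtrsim\log(1/t)/t$. With $n=\min\{n_t,\lfloor1/\eps\rfloor-1\}$, inequality~\eqref{eq:onehot} gives
\[
\tau_\all(\eps,t)\ge n\eps\gtrsim\min\{1,\eps\log(1/t)/t\}.
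\]

For $\tau_\ind$, take two independent bits with means $p_2=2\max\{t,\eps\}$ and $p_1=\eps/p_2$, and let $h=X_1X_2$. At the input $(1,0)$, we have $|\phi_2h|=(\eps+p_2)/2>t$. This input has probability $p_1(1-p_2)\ge\frac38\min\{1,\eps/t\}$.
\end{proof}

\subsection{Sharpness for interaction values}
\begin{proof}[Proof of Theorem~\ref{thm:interaction}(b)]
Let $L=\lfloor\log_2n\rfloor\ge2$. Let $\sigma_1,\ldots,\sigma_L$ be independent uniform signs, and put
\[
\theta=\frac13\sum_{l=1}^L2^{-l}\sigma_l,\qquad Y=\one_{\{\sigma_1+\cdots+\sigma_L>0\}} .
\]
Given $\sigma$, let $W_{ij}$, $i<j$, be independent signs with mean $\theta$. For $S\subseteq[n]$, let $\mathcal G_S$ be generated by the $W_{ij}$ with $i,j\in S$ and the $\sigma_l$ with $2^l\le|S|$.

\paragraph{The features.} We encode this information by secret sharing \citep{ito1987}. To share a sign among a set $T$, give the members of $T$ random signs that are uniform subject to having the given sign as their product. A proper subset of $T$ then sees only independent uniform signs. Using independent randomness, share each $W_{ij}$ among $\{i,j\}$, and share each $\sigma_l$ among every set of size $2^l$. Let $X_i$ list the signs received by $i$.

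The vector $X_S$ determines the generators of $\mathcal G_S$, and its conditional law given $(\sigma,W)$ depends only on them. Hence $\E[Y\mid X_S]=\E[Y\mid\mathcal G_S]$. In particular, $Y$ is a function of $X$.

Let $P$ produce these features on an event $\mathcal E$ of probability $\eps$, and set every feature to a blank symbol otherwise. Let $h=Y$ on $\mathcal E$ and $h=0$ elsewhere. On $\mathcal E$, we have $h_S=\E[Y\mid\mathcal G_S]$ for every nonempty $S$, and $h_\varnothing$ is a constant. Until the last paragraph of the proof, all expectations are conditional on $\mathcal E$.

\paragraph{Correlation with the noise of a pair.} If $S$ does not contain both $i$ and $j$, then $h_S$ is a function of $\sigma$ and the other pair variables. Hence $\E[h_S(W_{ij}-\theta)]=0$. If $S$ contains both, then $\E[h_SW_{ij}]=\E[YW_{ij}]=\E[Y\theta]$. In the definition of $I_{ij}$, the size of $T\cup\{i,j\}$ is uniform on $\{2,\ldots,n\}$. By symmetry,
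\begin{equation}\label{eq:correlation}
\E[(W_{ij}-\theta)I_{ij}h]=\frac1{n-1}\sum_{m=2}^n\kappa_m,\qquad\kappa_m=\E\bigl[(Y-\E[Y\mid\mathcal G_{[m]}])\,\theta\bigr].
\end{equation}
If $m\ge2^L$, then $\kappa_m=0$.

\paragraph{The contribution of one scale.} Suppose that $2^k\le m<2^{k+1}$ with $1\le k<L$. Let $\xi=\frac13\sum_{l>k}2^{-l}\sigma_l$ and $\widehat\xi=\E[\xi\mid\mathcal G_{[m]}]$. Since $\theta-\xi$ is $\mathcal G_{[m]}$-measurable, $\kappa_m=\E[Y(\xi-\widehat\xi)]$.

Fix $\sigma_1,\ldots,\sigma_k$. Then $\widehat\xi$ is a function of $\binom m2\le2^{2k+1}$ pair variables, and $|\widehat\xi|\le2^{-k}/3$. For $|z|\le2^{-k}/3$, let $\zeta(z)$ be the expectation of this function when those variables are independent with mean $\theta-\xi+z\in[-1/3,1/3]$. Thus $\E[\widehat\xi\mid\sigma]=\zeta(\xi)$. The derivative $\zeta'$ is the expectation of $\widehat\xi$ times the score, and a sign with mean $a$ has Fisher information $1/(1-a^2)$. Cauchy--Schwarz gives
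\[
|\zeta'(z)|\le\frac{2^{-k}}3\Bigl(\frac98\,2^{2k+1}\Bigr)^{1/2}=\frac12 .
\]
Consequently, $\xi/2-\zeta(\xi)$ is nondecreasing in each of $\sigma_{k+1},\ldots,\sigma_L$, as is $Y$. Its mean given $\sigma_1,\ldots,\sigma_k$ is zero. Nondecreasing functions of independent variables are nonnegatively correlated, by Harris's inequality \citep[Theorem~2.15]{blm2013}. Therefore
\[
\kappa_m=\E[Y(\xi-\zeta(\xi))]\ge\frac12\,\E[Y\xi]\ge\frac{2^{-k}\beta}{12},\qquad\beta=\E[Y\sigma_l]=\frac1{2L}\,\E\Bigl|\sum_{l'}\sigma_{l'}\Bigr|\ge\frac1{2\sqrt{3L}} .
\]
The last inequality follows from H\"older's inequality and the fourth moment bound $3L^2$.

\paragraph{Summing the scales.} Each $k$ accounts for $2^k$ values of $m$, so $\sum_m\kappa_m\ge(L-1)\beta/12\gtrsim\sqrt L$. Since $|W_{ij}-\theta|\le4/3$, identity~\eqref{eq:correlation} gives $\E[\,|I_{ij}h|\mid\mathcal E]\gtrsim\sqrt L/n$ for every pair. Removing the conditioning and summing over the pairs yields $\E\|Ih\|^2\gtrsim\eps L$ and $\Gamma_2(h)\gtrsim\eps\sqrt L$.
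\end{proof}

The last example is in the spirit of Lamberton's point-mass counterexample for Riesz transforms on the cube; see \citet{lustpiquard1998}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:interaction}(c)]
Let $r$ be the smallest integer with $4^{-r}\le\eps$, so that $r\ge2$ and $2^{-r}>\sqrt\eps/2$. Take two blocks of uniform bits, each indexed by the nonzero vectors of $\mathbb F_2^r$. Let $Z=\sum_iX_i\,i$ and $Z'=\sum_jX'_j\,j$ be their Hamming syndromes, and put
\[
h=\one_{\{Z=Z'=0\}}=4^{-r}\sum_{y,y'\in\mathbb F_2^r}(-1)^{\langle y,Z\rangle+\langle y',Z'\rangle}.
\]
Each summand is a parity. It involves feature $i$ of the first block and feature $j$ of the second exactly when $\langle y,i\rangle=\langle y',j\rangle=1$. There are $4^{r-1}$ such summands, each of degree $2^r$. All of them equal $1$ when $Z=i$ and $Z'=j$. At such an input, \eqref{eq:anova} gives $I_{ij}h=1/(4(2^r-1))\ge\sqrt\eps/8$. Both syndromes are nonzero with probability $(1-2^{-r})^2>1/2$.
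\end{proof}

\section{Applications to statistical learning}\label{sec:applications}

\subsection{Minimax rates for learning SHAP values}
Let $P$ be a known distribution on a finite feature space, and let $\mathcal F$ be a class of $\{0,1\}$-valued functions. A learner receives $N$ independent inputs from $P$, labeled by an unknown $f\in\mathcal F$, and returns a vector-valued function $\widehat\Phi$. Define
\[
\mathfrak M_\all(N,d)=\sup_{n,P,\mathcal F}\ \inf_{\widehat\Phi}\ \sup_{f\in\mathcal F}\ \E\|\widehat\Phi(X)-\Phi f(X)\|,
\]
where $\mathcal F$ has VC dimension at most $d$ and $X$ is a fresh input. Define $\mathfrak M_\ind$ by restricting $P$ to product distributions.

\begin{corollary}\label{cor:learning}
There is a universal constant $C$ such that, whenever $d\ge1$ and $N\ge Cd$,
\[
\mathfrak M_\ind(N,d)\asymp\frac dN\sqrt{\log\frac Nd\,\log\log\frac Nd},\qquad
\mathfrak M_\all(N,d)\asymp\frac dN\log\frac Nd .
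\]
\end{corollary}
\begin{proof}
Put $\eps=d/N$. The one-inclusion graph algorithm returns a classifier $\widehat f$ with expected error at most $d/(N+1)$ \citep{haussler1994}. Take $\widehat\Phi=\Phi\widehat f$. For each sample, apply Lemma~\ref{lem:reduction} to $\widehat f-f$, using Proposition~\ref{prop:independent} with $\lambda=\sqrt\Lambda$ or Proposition~\ref{prop:arbitrary} with $\eta=e^{-2}$. The resulting bound is concave in the error of $\widehat f$. Jensen's inequality gives both upper bounds.

For the lower bounds, start from the set $A$ of Proposition~\ref{prop:codes}, or from $A=\{0\}$ in Section~\ref{sec:onehot} with $n=\lfloor1/\eps\rfloor-1$. In both cases $\Pp(A)=\eps$. Add an independent feature $K$, uniform on $[d]$, and let $f_k=\one_A\one_{\{K=k\}}$. The class $\{\sum_k\nu_kf_k:\nu\in\{0,1\}^d\}$ has VC dimension $d$.

Choose $\nu$ uniformly and fix $k$. With probability $(1-1/N)^N\ge1/4$, the sample misses the support of $f_k$, and the data do not depend on $\nu_k$. By the triangle inequality, the error at each input, averaged over the two values of $\nu_k$, is then at least $\|\Phi f_k\|/2$. Every learner therefore has average risk at least
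\[
\frac18\sum_{k=1}^d\E\bigl[\one_{\{K=k\}}\|\Phi f_k\|\bigr].
\]
Let $\Delta(s)$ be defined from $\one_A$ on the original features. At noise level $s$, the new feature is hidden with probability $s$. On $\{K=k\}$, the original coordinates of $\Phi f_k$ thus equal $\int_0^1(1-s+s/d)\Delta(s)\dd s$. The risk is consequently at least
\[
\frac18\,\E\Bigl\|\Phi\one_A-\Bigl(1-\frac1d\Bigr)\int_0^1s\Delta(s)\dd s\Bigr\| .
\]
In the independent case, \eqref{eq:damped} bounds the mean norm of the integral by $2\eps\sqrt\Lambda$. This is negligible compared with the bound of Proposition~\ref{prop:codes} when $C$ is large. In the categorical case, let $B$ be binomial with parameters $n-1$ and $s$. At $\mathbf e_i$, we have $|\Delta_i(s)|\le\E[1/(1+B)]\le1/(ns)$. By~\eqref{eq:onehot}, the risk is at least $n\eps(\rho_n-1/n)/8\gtrsim\eps\Lambda$.
\end{proof}

\subsection{Mean absolute attributions}
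\begin{corollary}\label{cor:global}
Over all $n$ and all $\eps$-perturbations, the supremum of $\Gamma_1$ is of order $\eps\sqrt\Lambda$, both for independent and for arbitrary features. The supremum of $\Gamma_2$ is of order $\eps\Lambda$ for independent features and is infinite for arbitrary features.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:arbitrary} and Lemma~\ref{lem:reduction} give $\Gamma_1(h)\le\eps\sqrt{2\Lambda}$. The upper bound on $\Gamma_2$ is a direct consequence of Lemma~\ref{lem:quoted}(b). Indeed, \eqref{eq:anova} gives $\E[K_{ij}\mid X]=I_{ij}h/2$. Taking $\gamma_{ij}=\E|I_{ij}h|$ and $p=2\Lambda$ yields $\Gamma_2(h)\le30p\,\eps^{1-1/p}\lesssim\eps\Lambda$.

For the lower bounds, take $k=\lceil\log_2(1/\eps)\rceil$ independent uniform signs and $h=2^{-k}\prod_i(1+X_i)$. By~\eqref{eq:anova}, $\E[X_i\phi_ih]=\E[X_iX_jI_{ij}h]=2^{-k}\ge\eps/2$. Hence $\Gamma_1(h)\gtrsim\eps\sqrt\Lambda$ and $\Gamma_2(h)\gtrsim\eps\Lambda$. The last assertion follows from Theorem~\ref{thm:interaction}(b).
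\end{proof}

\appendix
\section{Summary of stability bounds}
The table lists worst-case values over $\eps$-perturbations. The first row is exact up to a factor $1+o(1)$, and the others up to universal constants. Probabilities are capped at one. The number of features is unrestricted except where $n$ appears.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Quantity & Independent features & Arbitrary features & Result\\
\hline
$\E\|\Phi h\|$ & $\eps\sqrt{\frac12\Lambda\log\Lambda}$ & $\eps\Lambda$ & Theorem~\ref{thm:mean}\\
$\Pp\{\|\Phi h\|>t\}$ & $\eps/t$ & $\eps\log(1/t)/t$ & Theorem~\ref{thm:tail}\\
$(\E\|Ih\|^2)^{1/2}$ & $\sqrt\eps$ & $\sqrt{\eps\log n}$ & Theorem~\ref{thm:interaction}\\
$\Gamma_1(h)$ & $\eps\sqrt\Lambda$ & $\eps\sqrt\Lambda$ & Corollary~\ref{cor:global}\\
$\Gamma_2(h)$ & $\eps\Lambda$ & unbounded & Corollary~\ref{cor:global}\\
\hline
\end{tabular}
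\end{center}

\end{document}
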